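# MAPPING-UNIFORM LAST-ITERATE RATES OF THE ACCELERATED HYBRID STEEPEST DESCENT METHOD FOR SMOOTH STRONGLY CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The accelerated hybrid steepest descent method (AHSDM) [Slavakis, Yamada, Ono, '17] minimizes a convex loss over the fixed-point set of an affine mapping $T$, with an $O(1/n)$ bound on the averaged squared fixed-point residual. This paper studies how far that order can be improved at the last iterate, uniformly over $T$ and the dimension. The loss is smooth and strongly convex with condition number $\kappa>1$, and has no non-smooth part. The initial distance and the gradient at the solution are bounded. The worst squared residual is bounded above and below by powers $n^{-1-\beta}$, $0<\beta<1$, whose exponents depend on $\kappa$. The two exponents match asymptotically at both ends: $\beta\sim2\pi^2/\ln^2\kappa$ as $\kappa\to\infty$, and $1-\beta\sim(\kappa-1)^2/16$ as $\kappa\downarrow1$. The original diminishing-step method attains $O(n^{-2})$ on the same class. In this worst-case measure, AHSDM is therefore polynomially slower than its precursor, for every $\kappa>1$ and throughout its prescribed parameter range.

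***Index Terms***— Hybrid steepest descent method, last iterate, lower bound, condition number, convex interpolation.

## 1. INTRODUCTION

Let $\mathcal X$ be a Euclidean space, $T:\mathcal X\to\mathcal X$ a nonexpansive mapping, and $f$ a $\mu$-strongly convex function with $L$-Lipschitz gradient. Set $\kappa:=L/\mu$. The *hybrid steepest descent method (HSDM)* [13] solves

$$\min_{x\in\operatorname{Fix}T}f(x)\tag{1}$$

with diminishing step sizes. For affine $T$, its *accelerated* variant *(AHSDM)* [10, 11] uses a constant step size and also accepts non-smooth losses. The user may choose among many mappings with the same fixed-point set. This raises the question of which rate is guaranteed whatever that choice is.

In [11, Thm. 15], the running average of $\|(\operatorname{Id}-T)x_n\|^2$ is bounded by $O(1/n)$. The last iterate is covered only when the smooth part of the loss vanishes [11, Thm. 16]. For smooth losses, AHSDM contains the recursion of EXTRA [9]. The linear rates known for EXTRA under strong convexity [5, 9] degenerate as the spectral gap of $T$ closes.

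For related methods, last-iterate bounds of order $1/n$ on squared residuals follow from the monotonicity of successive differences [2, 4, 7]. For the alternating direction method of multipliers, that order is tight [1, 2]. Those last-iterate examples are built from pairs of subspaces, and do not address smooth strongly convex losses.

This paper shows that, for (1), the $T$-uniform exponent lies strictly between $1$ and $2$ and varies with $\kappa$. Its asymptotics are determined, with sharp constants, as $\kappa\to\infty$ and as $\kappa\downarrow1$. In particular, the exponent $1$ can always be raised, but not by an amount independent of $\kappa$. No such dependence appears to have been established for AHSDM or its relatives. The exact exponent at a fixed $\kappa$ is not determined here.

The hard instances transfer the error from the small eigenvalues of $\operatorname{Id}-T$ to the large ones in a self-similar way. This idea is borrowed from blow-up examples for parabolic systems, *e.g.*, [6]. Here the transfer must be produced by the gradient of one convex function, which is certified by the interpolation theorem of [12]. The upper bounds follow the energy-inequality and absorption scheme of parabolic regularity theory, *e.g.*, [3].

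## 2. PROBLEM CLASS AND CONVEX INTERPOLATION

**Assumption 1.** The numbers $0<\mu<L$, $\alpha\in[1/2,1)$ and $\lambda\in(0,2(1-\alpha)/L)$ are fixed. An *instance* consists of a Euclidean space $\mathcal X$, a point $x_0\in\mathcal X$, a $\mu$-strongly convex $f$ with $L$-Lipschitz gradient, and an affine $T$ with $\operatorname{Fix}T\ne\emptyset$ whose linear part $Q$ is symmetric and satisfies $0\preceq Q\preceq I$.

The conditions on $T,\alpha,\lambda$ are those of [11, Thm. 14]. The solution of (1) is denoted by $x_*$, and

$$R:=\|x_0-x_*\|+\lambda\|\nabla f(x_*)\|.$$

Further, let

$$A:=I-Q,\quad U:=A^{1/2},\quad B:=(1-\alpha)A,\quad h:=\lambda f,\quad m:=\lambda\mu,\quad M:=\lambda L.$$

For $\beta\in(0,1)$, put $\gamma:=(1+\beta)/2$. The positive constants $c,C$ may change from line to line. They may depend on $\mu,L,\alpha,\lambda,\beta$, but not on the instance or on iteration indices.

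**Fact 2** ([12, Thm. 4])**.** Define

$$\mathcal S(x,p):=\frac{\|p\|^2+mM\|x\|^2-2m\langle p,x\rangle}{2(M-m)}.$$

Suppose that finitely many triples $(x_i,p_i,h_i)\in\mathcal X^2\times\mathbb R$ satisfy $h_i-h_j-\langle p_j,x_i-x_j\rangle\ge\mathcal S(x_i-x_j,p_i-p_j)$, $\forall i,j$. Then some $m$-strongly convex function with $M$-Lipschitz gradient has gradient $p_i$ at $x_i$, $\forall i$.

## 3. ALGORITHM AND RATES

**Algorithm 1** (AHSDM for a smooth loss)**.** With $T_\alpha:=\alpha T+(1-\alpha)\operatorname{Id}$,

$$\begin{aligned}x_1&:=T_\alpha x_0-\lambda\nabla f(x_0),\\ x_{n+2}&:=x_{n+1}-[T_\alpha x_n-\lambda\nabla f(x_n)]+[Tx_{n+1}-\lambda\nabla f(x_{n+1})].\end{aligned}\tag{2}$$

This is recursion (13) of [10], to which [11] defers its proofs. The display in [11] omits the first two terms of the second line. Without them, $x_*$ would not be stationary unless $\nabla f(x_*)=0$.

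**Definition 3.** Let $W_n$ be the supremum of $\|(\operatorname{Id}-T)x_n\|^2$ over all instances, of all dimensions, with $R\le1$. Consider the statements

$$(\mathrm U_\beta):\ W_n\le Cn^{-1-\beta},\ \forall n\ge1;\qquad(\mathrm L_\beta):\ W_n\ge cn^{-1-\beta},\ \forall n\ge1.$$

By rescaling, every instance satisfies $\|(\operatorname{Id}-T)x_n\|^2\le W_nR^2$.

**Theorem 4.** Under Assumption 1, the following hold. The thresholds on $\kappa$ in (ii) and (iii) depend only on $\theta$.

(i) For every $\kappa>1$, $(\mathrm U_\beta)$ holds whenever $0<\beta<4\sqrt\kappa/(1+\sqrt\kappa)^2$, and $(\mathrm L_\beta)$ holds for some $\beta<1$ that depends only on $\kappa$.

(ii) Fix $\theta>0$ and let $\beta:=2\theta^2/\ln^2\kappa$. For all sufficiently large $\kappa$, $(\mathrm U_\beta)$ holds if $\theta<\pi$, and $(\mathrm L_\beta)$ holds if $\theta>\pi$.

(iii) Fix $\theta>0$ and let $\beta:=1-\theta(\kappa-1)^2/16$. For all $\kappa$ sufficiently close to $1$, $(\mathrm U_\beta)$ holds if $\theta>1$, and $(\mathrm L_\beta)$ holds if $\theta<1$.

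The hard instances depend on $n$, and their dimension is unrestricted. The next result treats the normalization by a multiplier, which underlies [10, 11]. It also gives a single hard instance in the Hilbert-space setting of [10].

**Corollary 5.** (i) Let $v_*$ be the minimum-norm solution of $Uv_*=-\lambda\nabla f(x_*)$. If $R$ is replaced by $R':=\|x_0-x_*\|+\|v_*\|$ in Definition 3, then Theorem 4 holds with $n^{-2-\beta}$ in place of $n^{-1-\beta}$.

(ii) If $(\mathrm L_\beta)$ holds and $\beta'>\beta$, there is one instance on $\ell^2$, with $R\le1$ but possibly without a multiplier, such that $\limsup_n n^{1+\beta'}\|(\operatorname{Id}-T)x_n\|^2=\infty$.

By comparison, both the windowed average of the AHSDM residuals and the last iterate of HSDM reach the exponent $2$. Part (ii) below is essentially the estimate of [8].

**Proposition 6.** For every instance and $n\ge1$:

(i) AHSDM satisfies $\frac1n\sum_{k=n}^{2n-1}\|(\operatorname{Id}-T)x_k\|^2\le CR^2n^{-2}$.

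(ii) HSDM, *i.e.*, $z_0:=x_0$ and $z_{n+1}:=Tz_n-\lambda_n\nabla f(Tz_n)$ with $\lambda_n:=2/(\mu(n+2\kappa))$, satisfies $\|(\operatorname{Id}-T)z_n\|^2\le CR^2n^{-2}$.

In all proofs, the origin is moved to $x_*$, so that $(\operatorname{Id}-T)x=Ax$. With $p_k:=\nabla h(x_k)$ and $y_0:=0$, recursion (2) is equivalent to

$$x_{k+1}=x_k-\alpha Ax_k-p_k+y_k,\qquad y_{k+1}=y_k-Bx_{k+1}.\tag{3}$$

Its first step and the Lipschitz continuity of $\nabla h$ give

$$cR\le\|x_0\|+\|x_1\|\le CR.\tag{4}$$

## 4. UPPER BOUNDS

Let $R\le1$, and define

$$a_k:=x_{k+1}-x_k,\qquad\delta_k:=\|a_k\|^2+\|Ax_k\|^2,$$

with $\delta_k:=0$ for $k<0$. By (3), $\|p_k-y_k\|^2\le2\delta_k$. The goal is $\delta_n\le Cn^{-1-\beta}$.

### 4.1. Energy estimates

**Lemma 7.** For $k\ge0$,

$$\|x_k\|+\|y_k\|+\sum_{i\ge0}\langle x_i,Bx_i\rangle\le C,\qquad\langle x_k,Bx_k\rangle+\sum_{i\ge k}\delta_i\le\frac C{k+1}.\tag{5}$$

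Moreover, for $0\le l<k$ and $t\ge1$,

$$\sum_{i=l}^k\delta_i\le\frac Ct\|x_l-x_k\|^2+Ct(\delta_l+\delta_k).\tag{6}$$

*Proof.* The Fejér argument of [10] is applied to successive differences. Put $g_k:=p_{k+1}-p_k$, $v_k:=(1-\alpha)Ux_{k+1}$ and $Q_\alpha:=I-\alpha A\succeq(1-\alpha)I$. By (3),

$$Q_\alpha(a_{k+1}-a_k)=-(2\alpha-1)Aa_{k+1}-g_k-Uv_{k+1},\qquad v_{k+1}-v_k=(1-\alpha)Ua_{k+1}.\tag{7}$$

Let $E_k:=\langle a_k,Q_\alpha a_k\rangle+\|v_k\|^2/(1-\alpha)$. Pairing the first equation with $2a_{k+1}$ gives

$$\begin{aligned}E_k-E_{k+1}&\ge(1-\alpha)\|a_{k+1}-a_k\|^2+2\langle g_k,a_{k+1}\rangle\\&\ge2\langle g_k,a_k\rangle-\frac{\|g_k\|^2}{1-\alpha}\ge c\|a_k\|^2.\end{aligned}\tag{8}$$

The last step uses $\|g_k\|^2\le M\langle g_k,a_k\rangle$, $M<2(1-\alpha)$, and strong convexity.

Equation (7) also gives $Bx_{k+1}=Q_\alpha a_k-a_{k+1}-g_k$, whence $\delta_k\le C(\|a_k\|^2+\|a_{k+1}\|^2)$. Therefore,

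$$\sum_{i\ge k}\delta_i\le CE_k\le CE_0\le C,\qquad\sum_{i=l}^k\delta_i\le C(E_l-E_k+\delta_k).$$

Now $E_l-E_k\le\|a_l\|^2+\langle x_{l+1}-x_{k+1},Bx_{l+1}+Bx_{k+1}\rangle$ and $\|Bx_{i+1}\|^2\le2\delta_i$. Young's inequality yields (6).

Summation by parts, convexity, and $h(x_n)-\langle p_n,x_n\rangle\le h(0)-\frac m2\|x_n\|^2$ give

$$\sum_{i=1}^n\langle x_i,Bx_i\rangle=\sum_{i=0}^{n-1}\langle y_i,a_i\rangle-\langle y_n,x_n\rangle\le h(0)-h(x_0)-\frac m4\|x_n\|^2+C\sum_{i=0}^n\delta_i.$$

Since $h(0)-h(x_0)\le\|\nabla h(0)\|\|x_0\|\le1$, the first part of (5) follows. The nonincreasing sequence $(E_k)$ is thus summable, so $E_k\le C/(k+1)$. This gives the second part. ∎

**Lemma 8** (Absorption)**.** Let $\beta\in(0,1)$ and $0\le H_k\le C$, with $H_k=0$ for $k<0$. Suppose that for all integers $\rho\ge1$ and $k\ge16\rho$,

$$\sum_{i=0}^{\rho-1}H_{k-i}\le C\rho^\gamma\Bigg[\sum_{i\ge0}\frac{H_{k-i}}{(1+i)^{1+\beta}}+\frac1\rho\sum_{j=\rho}^{2\rho-1}H_{k-j}\Bigg]+\frac{C_\rho}{(1+k)^{1+\beta}},\tag{9}$$

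where only $C_\rho$ may depend on $\rho$. Then $H_n\le C(1+n)^{-1-\beta}$.

*Proof.* Enlarging $C_\rho$ extends (9) to all $k\ge0$. Let $\omega_k:=(\rho+|k-n|)^{-1-\beta}$. Then $\omega_{l+i}/\omega_l\in[1/9,9]$ for $0\le i\le2\rho$. Moreover, $\sum_k\omega_k\le C$ and $\omega_l^{-1}\le2[(1+i)^{1+\beta}+\omega_{l+i}^{-1}]$. Hence, uniformly in $\rho$,

$$\sum_{i\ge0}(1+i)^{-1-\beta}\omega_{l+i}\le C\omega_l.$$

Multiply (9) by $\omega_k$ and sum over $k\ge0$. The finite number $\Sigma:=\sum_k\omega_kH_k$ satisfies $\rho\Sigma/9\le C\rho^\gamma\Sigma+CC_\rho\omega_0$. Since $\gamma<1$, a fixed large $\rho$ gives $\omega_nH_n\le\Sigma\le C\omega_0$. ∎

To verify (9), fix $k$ and read the iterates backwards from $k$. Define

$$\xi(\tau):=\begin{cases}x_{k-\lfloor\tau\rfloor},&0\le\tau<k+1,\\0,&\tau\ge k+1,\end{cases}\qquad\eta(\tau):=B\int_0^\tau\xi.$$

By (3), $\eta(j)=y_{k-j}-y_k$ for integers $0\le j\le k$. For such $j$, it follows that

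$$\|\eta(\tau)-(p_{k-j}-y_k)\|^2\le C\delta_{k-j},\qquad\tau\in[j,j+1).\tag{10}$$

### 4.2. A bound for every condition number

**Proposition 9.** $(\mathrm U_\beta)$ holds if $0<\beta<4\sqrt\kappa/(1+\sqrt\kappa)^2$.

*Proof.* Choose $\varepsilon\in(0,m)$ such that $m':=m-\varepsilon$ and $M':=M+\varepsilon$ satisfy $(m'+M')/\sqrt{m'M'}=4/\beta-2$. Let $k\ge16\rho$, $\rho\le j<2\rho$ and $K:=\lfloor k/2\rfloor$. Set

$$\zeta(\tau):=\xi(\tau+j)-\xi(\tau),\qquad\chi(\tau):=\eta(\tau+j)-\eta(\tau),$$

so that $\chi'=B\zeta$. The mapping $\nabla h-\frac{m+M}2\operatorname{Id}$ is $\frac{M-m}2$-Lipschitz. By (10), for $i=\lfloor\tau\rfloor<K$,

$$F:=\Big\|\chi-\frac{m+M}2\zeta\Big\|^2-\Big(\frac{M'-m'}2\Big)^2\|\zeta\|^2\le-c\|\zeta\|^2+C(\delta_{k-i}+\delta_{k-i-j}).\tag{11}$$

Decompose $F$ in an orthonormal eigenbasis of $B$. A coordinate with eigenvalue $0$ has $\chi=0$ and contributes nonnegatively. For an eigenvalue $b>0$, put $s:=b\tau/\sqrt{m'M'}$ and $r:=2/\beta$. The contribution is then $\chi^2-2(r-1)\chi\chi_s+\chi_s^2$.

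The function $\Pi(s):=r^2s/(1+rs)\in[0,r]$ satisfies $1+\Pi'-\beta\Pi/s=(\Pi-r+1)^2$. Thus,

$$\big(\chi^2-2(r-1)\chi\chi_s+\chi_s^2\big)s^{-\beta}+(\Pi\chi^2s^{-\beta})_s=\big(\chi_s+(\Pi-r+1)\chi\big)^2s^{-\beta}\ge0.$$

Since $\Pi(s)s^{-\beta}\to0$ as $s\downarrow0$, this coordinate contributes at least $-CK^{-\beta}\chi(K)^2/b$ to $\int_0^KF\tau^{-\beta}d\tau$. As a vector, $\chi(K)=Bz$ with $z:=\sum_{i=K}^{K+j-1}x_{k-i}$, and $\langle z,Bz\rangle\le Cj^2/k$ by (5). Hence $\int_0^KF\tau^{-\beta}d\tau\ge-C_\rho k^{-1-\beta}$, and (11) gives

$$\sum_{i=0}^{K-1}\frac{\|x_{k-i-j}-x_{k-i}\|^2}{(1+i)^\beta}\le C\sum_{i=0}^{K-1}\frac{\delta_{k-i}+\delta_{k-i-j}}{(1+i)^\beta}+C_\rho k^{-1-\beta}.\tag{12}$$

Define $H_k:=\sum_{0\le i<\lfloor k/2\rfloor}(1+i)^{-\beta}\delta_{k-i}$, which is bounded by (5). For $0\le l<2\rho$,

$$H_{k-l}\le\sum_{i=0}^{K-1}(1+i)^{-\beta}\delta_{k-l-i}\le H_{k-l}+Ck^{-1-\beta}.$$

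Indeed, the additional terms have $i\ge k/4$ and $k-l-i\ge k/4$, so (5) applies to them.

Apply (6) with $t=1$ to the pairs $(k-i-j,k-i)$, and sum with the weights $(1+i)^{-\beta}$. By (12),

$$\sum_{l=0}^{\rho-1}H_{k-l}\le C(H_k+H_{k-j})+C_\rho k^{-1-\beta}.$$

Averaging over $j$ gives (9). Lemma 8 concludes the proof, because $\delta_n\le H_n$ for $n\ge2$. ∎

### 4.3. Large condition numbers

Inequality (11) only compares gradients. Comparing function values as well raises the exponent from about $4/\sqrt\kappa$ to about $2\pi^2/\ln^2\kappa$.

**Lemma 10.** Fix $\theta\in(0,\pi)$, let $\beta:=2\theta^2/\ln^2\kappa$, and let $\kappa$ be sufficiently large. Let $\xi:[0,\infty)\to\mathbb R$ be a compactly supported step function equal to $\xi_0$ near $0$, and put $\eta(s):=\int_0^s\xi$. Then

$$\int_0^\infty\Big[\xi\eta-\int_0^s\xi^2\Big]\frac{ds}{s^{2+\beta}}\le\int_0^\infty\Big[\frac m{16}(\xi-\xi_0)^2+\frac{\eta^2}{8M}\Big]\frac{ds}{s^{2+\beta}}.\tag{13}$$

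*Proof.* Put $s=e^t$, $u(t):=\eta(s)/s$ and $w:=u-\xi_0$. Then $\xi=u+u'$, and $w$ is bounded and vanishes near $-\infty$. The left bracket in (13) equals $(\xi-\xi_0)\eta-\int_0^s(\xi-\xi_0)\xi$. By Fubini's theorem, $1+\beta$ times the left side equals

$$\int_{\mathbb R}(w+w')(\beta u-u')e^{-\beta t}dt=\int_{\mathbb R}\big[\beta\gamma(u^2-\xi_0^2)-u'^2\big]e^{-\beta t}dt.$$

These two integrands differ by the derivative of $[\beta\xi_0w-(1-\beta)w^2/2]e^{-\beta t}$.

On the right side, $\int(w+w')^2e^{-(1+\beta)t}dt\ge\int w^2e^{-(1+\beta)t}dt$ by integration by parts. Shift $t$ by $\ln(m/16)$ and put $\ell:=\ln(128\kappa)$. It then suffices to prove

$$\int_{\mathbb R}\big[u'^2-\beta\gamma(u^2-\xi_0^2)+e^{-t}w^2+e^{t-\ell}u^2\big]e^{-\beta t}dt\ge0.\tag{14}$$

For large $\kappa$, $\beta\le1/16$ and $e^{-\beta(\ell+1)}\ge1/2$. Split the integral into three parts.

- On $t\le0$, the bracket is at least $w'^2+w^2/2-4\beta^2e^t\xi_0^2$. This part contributes at least $w(0)^2/2-8\beta^2\xi_0^2$.
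- On $t\ge\ell$, the bracket is at least $u'^2+u^2/2+\beta\gamma\xi_0^2$. Since $u(\ell)^2\le2\int_\ell^{\ell+1}(u^2+u'^2)$, this part contributes at least $u(\ell)^2/8+\xi_0^2/4$.
- The interval $[0,\ell]$ contributes at least $e^{-\beta\ell}\|u'\|^2-\beta\gamma\|u\|^2$, with norms in $L^2(0,\ell)$.

With $z:=(u(0)^2+u(\ell)^2)^{1/2}$, the first two parts total at least $z^2/16$. Wirtinger's inequality, applied to $u$ minus its affine interpolant on $[0,\ell]$, gives $\|u\|\le(\ell/\pi)\|u'\|+\sqrt\ell\,z$. By the Cauchy–Schwarz inequality,

$$\beta\gamma\|u\|^2\le\beta\gamma\Big(\frac{e^{\beta\ell}\ell^2}{\pi^2}+16\ell\Big)\Big(e^{-\beta\ell}\|u'\|^2+\frac{z^2}{16}\Big).$$

The coefficient of the last parenthesis tends to $\theta^2/\pi^2<1$, which proves (14). ∎

**Proposition 11.** $(\mathrm U_\beta)$ holds for $\beta$ and $\kappa$ as in Lemma 10.

*Proof.* Return to the vector-valued $\xi,\eta$, and set $D(\tau):=\langle\xi(\tau),\eta(\tau)\rangle-\int_0^\tau\langle\xi,B\xi\rangle$. For $1\le j\le k$ and $\tau\in[j,j+1)$, summation by parts gives

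$$D(\tau)=\sum_{i=1}^j\langle y_{k-i}-y_k,\;x_{k-i}-x_{k-i+1}\rangle.$$

Replacing each $y$ by the corresponding $p$ changes this sum by at most $C\sum_{i=0}^j\delta_{k-i}+\frac m8\|x_{k-j}-x_k\|^2$, since the terms containing $p_k-y_k$ telescope. By convexity, the new sum is at least

$$h(x_{k-j})-h(x_k)-\langle p_k,x_{k-j}-x_k\rangle\ge\frac m4\|x_{k-j}-x_k\|^2+\frac{\|p_{k-j}-p_k\|^2}{4M}.$$

Together with (10), this yields

$$D(\tau)\ge\frac m8\|\xi(\tau)-x_k\|^2+\frac{\|\eta(\tau)\|^2}{8M}-Ce(\tau),\qquad e(\tau):=\sum_{i=0}^j\delta_{k-i}.\tag{15}$$

Inequality (15) also holds on $[0,1)$ with $e(\tau):=\tau^2\delta_k$. By (5), it holds on $[k+1,\infty)$ with $e(\tau):=1$.

Integrate (15) against $\tau^{-2-\beta}$. Bound the left side by Lemma 10 in each eigendirection of $B$, using $s=b\tau$ for an eigenvalue $b>0$. The kernel of $B$ contributes nothing to $D$. The result is

$$\int_0^\infty\|\xi(\tau)-x_k\|^2\frac{d\tau}{\tau^{2+\beta}}\le C\sum_{i\ge0}\frac{\delta_{k-i}}{(1+i)^{1+\beta}}+\frac C{(1+k)^{1+\beta}}.$$

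For $k\ge16\rho$, the average of $\|x_{k-j}-x_k\|^2$ over $\rho\le j<2\rho$ is at most $C\rho^{2\gamma}$ times this integral. Apply (6) with $l=k-j$ and $t=\rho^\gamma$, and average over $j$. This gives (9) for $H=\delta$, and Lemma 8 applies. ∎

## 5. LOWER BOUNDS

The hard trajectory is prescribed first, and the loss is fitted to it afterwards. When about $\tau$ iterations remain, the coordinate of the iterate at the eigenvalue $b$ of $B$ will be approximately $\psi(b\tau)$, for one fixed function $\psi$.

### 5.1. From a profile to an instance

A *profile* is a nonzero $\psi\in C^2[0,\infty)$ with $|\psi(s)|+|\psi'(s)|+|\psi''(s)|=O(e^{-s/2})$. Put $\Psi(s):=\int_0^s\psi$. For $\beta\in(0,1)$, consider the following $C^1$ curves in $\mathcal H:=L^2((0,\infty),b^{-2-\beta}db)$:

$$X(\tau)(b):=\psi(b\tau)-\psi(0),\qquad Y(\tau)(b):=\Psi(b\tau),\qquad\tau>0.$$

A change of variables shows that

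$$\|X'(\tau)\|=\tau^{\gamma-1}\|X'(1)\|,\qquad\|Y'(\tau)\|=\tau^{\gamma-1}\|Y'(1)\|.\tag{16}$$

For any two $C^1$ curves $x,p$, write $\Delta x:=x(\tau)-x(\sigma)$, and similarly $\Delta p$. Define

$$G_{x,p}(\sigma,\tau):=\int_\sigma^\tau\langle p(t)-p(\sigma),x'(t)\rangle dt-\mathcal S(\Delta x,\Delta p).$$

This is the slack in Fact 2 when function values are assigned by integrating $\langle p,x'\rangle$.

**Definition 12.** A profile is *$\beta$-admissible* for $(m,M)$ if, for some $c>0$, $G_{X,Y}(\sigma,\tau)\ge c(\tau-\sigma)^2$ whenever $\sigma,\tau>0$ and $\max\{\sigma,\tau\}=1$.

The function $G_{X,Y}$ is homogeneous of degree $2\gamma$, and $1-r^\gamma\le1-r$ on $[0,1]$. Admissibility therefore implies

$$G_{X,Y}(\sigma,\tau)\ge c(\tau^\gamma-\sigma^\gamma)^2,\qquad\forall\sigma,\tau>0.\tag{17}$$

Replacing $(\psi,m,M)$ by $(\psi(\cdot/r),rm,rM)$ turns $G_{X,Y}(\sigma,\tau)$ into $rG_{X,Y}(\sigma/r,\tau/r)$. Hence the existence of a $\beta$-admissible profile depends on $(m,M)$ only through $\kappa$.

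**Proposition 13.** If a $\beta$-admissible profile exists, then $(\mathrm L_\beta)$ holds. The instance for the horizon $n$ can be chosen with $A\succeq(c/n)I$.

*Proof.* Constants may depend on the profile. Let $0<\varepsilon<1-\alpha$ and $\tau_0\ge2$, to be fixed independently of $n$. Put $\Omega:=[\varepsilon/(n+\tau_0),\,1-\alpha]$. Let $B$ be multiplication by $b$ on functions supported in $\Omega$, and let $A:=B/(1-\alpha)$. For $b\in\Omega$, define

$$y(\tau)(b):=\Psi(b\tau),\qquad x(\tau)(b):=\int_0^1\psi(b(\tau+r))\,dr,$$

and extend both by zero outside $\Omega$. Set

$$p(\tau):=y(\tau)-\alpha Ax(\tau)+x(\tau)-x(\tau-1).$$

Let $x_k,y_k,p_k$ be the values at $\tau=t_k:=\tau_0+n-k$, for $0\le k\le n$. Since $y(\tau+1)-y(\tau)=Bx(\tau)$, they satisfy both equations of (3) exactly.

*Step 1: interpolation inequalities.* For $\tau\in[\tau_0,\tau_0+n]$, consider the three functions

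$$x'(\tau)-X'(\tau),\qquad p'(\tau)-Y'(\tau),\qquad Bx(\tau)-Y'(\tau).$$

On $\Omega$, the mean value theorem bounds each by $Cb^2e^{-b\tau/4}$. Outside $\Omega$, each is bounded by $Cbe^{-b\tau/2}$, which gives the previous bound again for $b>1-\alpha$. The remaining values satisfy $b<\varepsilon/\tau$.

Integrating, each function has $\mathcal H$-norm at most $\nu\tau^{\gamma-1}$, where

$$\nu:=C(\tau_0^{-1}+\varepsilon^{1-\gamma})$$

and $C$ is independent of $\varepsilon,\tau_0,n$.

The quantity $G_{x,p}(\sigma,\tau)$ is a linear combination of double integrals, between $\sigma$ and $\tau$, of inner products of the derivatives $x',p'$. By (16), for $\nu\le1$ and $\sigma,\tau\in[\tau_0,\tau_0+n]$,

$$|G_{x,p}(\sigma,\tau)-G_{X,Y}(\sigma,\tau)|\le C\nu(\tau^\gamma-\sigma^\gamma)^2.$$

Fix $\varepsilon$ and $\tau_0$ so that $\nu$ is sufficiently small. Then (17), (16), and the boundedness of $\psi$ give, respectively,

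$$G_{x,p}(t_j,t_i)>0\ \ (i\ne j),\qquad\|Ax_n\|^2>c,\qquad\|x_0\|^2+\|x_1\|^2<Cn^{1+\beta}.\tag{18}$$

*Step 2: finite dimension.* There are finitely many quantities in (18), and each is the integral over $\Omega$ of a continuous function of $b$. Replace $b^{-2-\beta}db$ by the finitely supported measure of a sufficiently fine Riemann sum. The strict inequalities (18) persist. So does (3), which holds for each $b$ separately. The space is now Euclidean, and $A$ is symmetric with $(c/n)I\preceq A\preceq I$.

*Step 3: the loss.* Put $h_k:=\int_{\tau_0}^{t_k}\langle p,x'\rangle\,dt$. By (18) and Fact 2, there is an $m$-strongly convex $\tilde h$ with $M$-Lipschitz gradient and $\nabla\tilde h(x_k)=p_k$. Define

$$f:=(\tilde h-\langle y_0,\cdot\rangle)/\lambda,\qquad T:=I-A.$$

Then $x_*=0$, and $(x_k,y_k-y_0)_{k\le n}$ is the run (3) for this instance. By (4) and (18), $R^2\le Cn^{1+\beta}$, while $\|(\operatorname{Id}-T)x_n\|^2>c$. Hence $W_n\ge cn^{-1-\beta}$. ∎

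In this construction $\operatorname{Fix}T=\{0\}$. A fixed-point set of any dimension is obtained by appending coordinates, initialized at zero, on which $T=\operatorname{Id}$ and $f=\frac\mu2\|\cdot\|^2$.

### 5.2. A profile for large condition numbers

**Proposition 14.** Fix $\theta>\pi$ and let $\beta:=2\theta^2/\ln^2\kappa$. For all sufficiently large $\kappa$, a $\beta$-admissible profile exists.

*Proof.* Take $(m,M)=(1,\kappa)$ and $\ell:=\ln\kappa$. The first Dirichlet eigenvalue of $(0,1)$ is $\pi^2$. Hence there is a smooth $V$, supported in some $[d,1-d]\subset(0,1)$, with $\int V'^2<\theta^2\int V^2$. Define $\psi(s):=V(\ell^{-1}\ln s)$, $\psi(0):=0$, and

$$N:=\int_0^\infty\psi^2\frac{ds}{s^{1+\beta}},\qquad J:=\int_0^\infty(s\psi')^2\frac{ds}{s^{1+\beta}}.$$

Since $\beta\ell\to0$,

$$\beta N-2J=\frac2\ell\Big(\theta^2\int V^2-\int V'^2+o(1)\Big),\tag{19}$$

which is positive and of order $1/\ell$.

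Let $\Phi(t)(b):=\sqrt b\,\psi(bt)$, so that $\|\Phi(t)\|^2=Nt^\beta$ and $\|\Phi'(t)\|^2=Jt^{\beta-2}$. Denote the integral in $G_{X,Y}$ by $\mathcal I$. Integration by parts gives

$$\begin{aligned}\mathcal I&=\int_\sigma^\tau\langle Y'(t),X(\tau)-X(t)\rangle dt=\int_\sigma^\tau\langle\Phi(t),\Phi(\tau)-\Phi(t)\rangle dt\\&=\frac12\int_\sigma^\tau\big[N(\tau^\beta-t^\beta)-\|\Phi(\tau)-\Phi(t)\|^2\big]dt.\end{aligned}$$

If $\tau<\sigma=1$, then $\mathcal I\ge\frac N2\int_\tau^1(t^\beta-\tau^\beta)dt\ge\beta N(1-\tau)^2/4$.

If $\sigma<\tau=1$, put $w(t):=(1-t^\beta)/\beta\ge1-t$. By the Cauchy–Schwarz inequality,

$$\|\Phi(1)-\Phi(t)\|^2\le J\Big(\int_t^1r^{\beta/2-1}dr\Big)^2\le Jw(t)\ln(1/t).$$

The $w$-weighted mean of the decreasing function $\ln(1/t)$ on $[\sigma,1]$ is at most its weighted mean on $[0,1]$. The latter equals $1+1/(1+\beta)\le2$. Thus $\mathcal I\ge\frac12(\beta N-2J)\int_\sigma^1w$. In both cases,

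$$\mathcal I\ge\tfrac14(\beta N-2J)(\tau-\sigma)^2.\tag{20}$$

Finally, $\psi$ is supported in $[\kappa^d,\kappa^{1-d}]$, so

$$\|Y'(1)\|^2=\int\psi^2s^{-\beta}ds=O(\kappa^{1-d}),\qquad\|X'(1)\|^2=\int\psi'^2s^{-\beta}ds=O(\kappa^{-d}).$$

By (16), $\mathcal S(\Delta X,\Delta Y)=O(\kappa^{-d})(\tau-\sigma)^2$, with an implied constant that depends only on $V$. By (19) and (20), this is negligible compared with $\mathcal I$. ∎

### 5.3. A profile for condition numbers near one

**Proposition 15.** Fix $\theta\in(0,1)$ and let $\beta:=1-\theta(\kappa-1)^2/16$. For all $\kappa>1$ sufficiently close to $1$, a $\beta$-admissible profile exists.

*Proof.* Take $(m,M)=(1-q,1+q)$, where $q:=(\kappa-1)/(\kappa+1)$. Then $1-\beta\sim\theta q^2/4$. Let $\psi(s):=(1+2s)e^{-s}$ and $Z:=X-Y$, so that $Z'(t)(b)=-4b^2te^{-bt}$. Expanding the definition gives

$$G_{X,Y}=\frac q4\|\Delta Y\|^2-\frac{1-q^2}{4q}\|\Delta Z\|^2+\int_\sigma^\tau\langle Y(t)-Y(\sigma),Z'(t)\rangle dt-\frac{1-q}2\langle\Delta Y,\Delta Z\rangle.$$

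The profile is positive and bounded, and $\psi\ge1$ on $[0,1]$. Therefore, uniformly for $s,t\in(0,1]$ as $q\downarrow0$,

$$\langle Y'(s),Y'(t)\rangle\ge\int_0^1b^{-\beta}db=\frac1{1-\beta},\qquad\langle Y'(s),Z'(t)\rangle=O(t^{\beta-1}),$$

$$\|Z'(t)\|^2=16t^{\beta-1}\int_0^\infty r^{2-\beta}e^{-2r}dr=(4+o(1))t^{\beta-1}.$$

Integrate these estimates, using $\int_r^1t^{\varsigma-1}dt\le(1-r)/\varsigma$ for $\varsigma\in\{\beta,\gamma\}$. For $\max\{\sigma,\tau\}=1$, the result is

$$G_{X,Y}\ge\Big[\frac q{4(1-\beta)}-\frac{1+o(1)}q-O(1)\Big](\tau-\sigma)^2=\frac{\theta^{-1}-1+o(1)}q(\tau-\sigma)^2.$$

The coefficient is positive for small $q$. ∎

## 6. PROOFS OF THE RESULTS OF SECTION 3

*Proof of Theorem 4.* Part (ii) follows from Propositions 11, 13 and 14. Part (iii) follows from Propositions 9, 13 and 15, since

$$1-\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\sim\frac{(\kappa-1)^2}{16}.$$

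The upper bound in (i) is Proposition 9. For the lower bound, choose $\mu'\in(\mu,L)$ with $L/\mu'$ close enough to $1$ for (iii) to apply with $\theta=1/2$. Every instance for $(\mu',L)$ is also an instance for $(\mu,L)$. ∎

*Proof of Corollary 5.* (i) The instances of Proposition 13 have $A\succeq(c/n)I$, so $R'^2\le CnR^2$. This gives the lower bounds.

For the upper bounds, note that (7) also holds with $x_k$ in place of $a_k$, with $p_k-\nabla h(0)$ in place of $g_k$, and with $v_k:=-v_*+(1-\alpha)U\sum_{i=1}^kx_i$. The derivation of (8) then yields $\sum_k\|x_k\|^2\le CR'^2$. Hence some $k\le n/2$ has $\|x_k\|^2+\|x_{k+1}\|^2\le CR'^2/n$.

The sequence $(x_{k+i},y_{k+i}-y_k)_{i\ge0}$ is the run (3) for $h-\langle y_k,\cdot\rangle$. This loss has the same constrained minimizer, because $y_k\in\operatorname{ran}A$. By (4), $\|Ax_n\|^2\le CW_{n-k}R'^2/n$, as required.

(ii) Choose $n_j\uparrow\infty$ with $4^{-j}n_j^{\beta'-\beta}\to\infty$. For each $j\ge1$, take a hard instance for the horizon $n_j$, normalized so that $x_*=0$, $f(0)=0$ and $R=2^{-j}$. Their orthogonal direct sum has $R\le1$, and its loss is $\mu$-strongly convex with $L$-Lipschitz gradient. Recursion (2) acts blockwise, so $\|(\operatorname{Id}-T)x_{n_j}\|^2\ge c4^{-j}n_j^{-1-\beta}$. ∎

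*Proof of Proposition 6.* Part (i) follows from (5). For (ii), $\lambda_n\le1/L$ makes $\operatorname{Id}-\lambda_n\nabla f$ a $(1-\lambda_n\mu)$-contraction. Thus

$$\|z_{n+1}\|\le(1-\lambda_n\mu)\|z_n\|+\lambda_n\|\nabla f(0)\|,$$

and so $\|z_n\|+\|\nabla f(Tz_n)\|\le CR$. With $r:=n+2\kappa$, comparing two consecutive steps gives

$$r(r-1)\|z_{n+1}-z_n\|\le(r-1)(r-2)\|z_n-z_{n-1}\|+CR.$$

Telescoping yields $\|z_{n+1}-z_n\|\le CR/n$. Finally, $\|z_n-Tz_n\|\le\|z_{n+1}-z_n\|+CR\lambda_n\le CR/n$. ∎
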